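\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\ALG}{\mathsf{ALG}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\begin{document}
\title{Scheduling with $\alpha$-Points: Tight Competitive Ratios}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A radiologist who has opened a case cannot put it down at an arbitrary moment. Cho, Henderson and Shmoys model this with unit jobs on one machine that can be preempted only at the point where an $\alpha$ fraction of the work is done. For jobs that arrive over time and belong to two well-separated priority classes, known on arrival, they give a policy whose total weighted completion time is within a factor $\sqrt2$ of the preemptive offline optimum when $\alpha=\sqrt2-1$. We determine how far this guarantee can be improved.

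In the worst case over the weights, it cannot be improved by a deterministic policy that never idles. When idle time is allowed, we find the optimal deterministic competitive ratio for every $\alpha$ and arbitrary weights. Its minimum over $\alpha$ is the plastic number $1.3247\ldots$, the real root of $x^3=x+1$. For two classes, in the worst case over the two weights, we find the optimal deterministic ratio for every set of $k$ preemption points. The best set gives the positive root of $x^{k+2}=x+1$, a value that cannot be attained with three classes once $k\ge10$. Finally, for arbitrary weights and one preemption point, the optimal randomized ratio at $\alpha=1/2$ is $(1+\sqrt2)/2$, and no $\alpha$ admits a randomized ratio of $1.15$.
\end{abstract}

\section{Introduction}

Automated triage can mark a medical image as urgent almost as soon as it is taken. Acting on that mark takes longer. The radiologist may be in the middle of another case, and there are only a few moments at which that case can sensibly be set aside. Even a flawless classifier therefore leaves a scheduling problem: starting a routine case now commits time that an urgent case may need a moment later.

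Cho, Henderson and Shmoys \cite{chs} capture this in a single-machine model with unit jobs and two weights $\omega_0>\omega_1$. A job can be interrupted only at its \emph{$\alpha$-point}, when exactly $\alpha$ units of it have been processed. Their main results concern noisy predictions of urgency when all jobs are present at the outset. For jobs that arrive over time, they treat perfect predictions, under the assumption $\omega_1<(1-\alpha)\omega_0$. They show that the weighted shortest remaining processing time (WSRPT) rule, applied at $\alpha$-points and completions, is $\max\{1+\alpha,\,2/(1+\alpha)\}$-competitive against the offline optimum with unrestricted preemption \cite[Theorem~7]{chs}. The best choice of $\alpha$ gives $\sqrt2$. They give no lower bound, and they propose more priority classes and more preemption points as directions for further work. This leads to our question: \textit{when urgency is known on arrival, what does it cost to be interruptible only at $\alpha$-points?}

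We show that their bound is tight for deterministic policies that never idle, which is the class of policies in their model. A short wait at the start of the schedule does better, and we determine by exactly how much. Let $\psi_k$ be the positive root of $x^{k+2}=x+1$. Our results are as follows.

\begin{itemize}
\item \emph{One preemption point, arbitrary weights.} The optimal deterministic ratio is
\begin{equation}\label{eq:onepoint}
\max\left\{\frac{1+\sqrt{1+4\alpha}}{2},\ \frac{1-\alpha+\sqrt{(1-\alpha)^2+4}}{2}\right\}.
\end{equation}
Its minimum is $\psi_1\approx1.3247$, at $\alpha\approx0.4302$. The lower bound uses two jobs, and the upper bound allows any number of priority classes.

\item \emph{Any set of preemption points, two classes.} We give the optimal deterministic ratio, in the worst case over the two weights. With $k$ points, its minimum is $\psi_k=1+(\ln2)/k+O(1/k^2)$.

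\item \emph{Randomized policies, one point, arbitrary weights.} At $\alpha=1/2$, the optimal ratio is $(1+\sqrt2)/2\approx1.2071$. For every $\alpha$, it is at least $1.15$.

\item \emph{Three classes.} No deterministic policy beats $17/16$, even with unrestricted preemption. Hence the ratio $\psi_k$ is out of reach for $k\ge10$.
\end{itemize}

The main work lies in matching the lower bounds. With three or more weights, WSRPT is not optimal even when it can preempt freely, so there is no simple optimal schedule to compare against. We instead decompose both the online and the offline cost by job and by weight threshold. Because jobs have unit length, the offline terms belonging to one job differ by integers. This integrality supplies what is missing from the usual busy-period bound on the optimum.

\paragraph{Related Work}
The closest work is \cite{chs}. Shen, Vitercik and Wikum \cite{svw} study its model with calibrated predictions, without arrivals over time. Recent work on scheduling with predictions also limits the number of preemptions \cite{bil} or charges for them \cite{bridges}; there, the uncertain quantity is the processing time. Fixed preemption points, and the blocking that they cause, are well studied in real-time systems, where the goal is to meet deadlines \cite{bby}.

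Deliberate waiting is a classical device in online scheduling. For arbitrary processing times without preemption, it yields the optimal deterministic ratio of $2$ \cite{hv,ap}. The golden ratio $\psi_0$ is familiar from nonpreemptive problems with equal lengths, such as weighted makespan \cite{li}, and we do not claim our deterministic case $k=0$ as new. Amouzandeh et al.\ \cite{ajpsw} study weighted makespan with restarts. With unrestricted preemption and arbitrary processing times, Jamalabadi and Schwiegelshohn \cite{js} give the ratio $1.2259$ for WSRPT, and raise the general lower bound of Epstein and van Stee \cite{es} to $1.1038$. That upper bound does not apply when preemption is limited, and those lower bounds use jobs of different lengths.

Our decomposition by weight threshold follows the treatment of mean busy time relaxations by Goemans et al.\ \cite{gqssw}. Randomizing a single offset is also a standard idea; compare the random $\alpha$-points of \cite{cmns,gqssw}.

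Section~\ref{sec:model} sets up the problem. Section~\ref{sec:rule} gives the deterministic lower bound and the policy that meets it, and Section~\ref{sec:analysis} analyzes that policy. Section~\ref{sec:ext} treats randomization and a third class, and Section~\ref{sec:disc} lists what remains open.

\section{Problem Formulation}\label{sec:model}

\paragraph{Problem Data}
One machine must process a finite set of jobs. Job $j$ needs one unit of work, and has a release date $r_j\ge0$ and a weight $w_j>0$. The job and its weight become known at time $r_j$. In the \emph{two-class} problem, every weight is one of two known values $\omega_0>\omega_1$.

\paragraph{Model}
A set $A=\{\alpha_1<\dots<\alpha_k\}\subset(0,1)$ of preemption points is given. Put $\alpha_0=0$ and $\alpha_{k+1}=1$. Each job consists of $k+1$ \emph{pieces}, processed in order, where piece $m$ has length $d_m=\alpha_m-\alpha_{m-1}$. Once started, a piece runs to its end. Between pieces, the machine may switch jobs or stay idle. A job is \emph{opened} at the time $S_j$ when its first piece starts. It is \emph{pending} during $[r_j,C_j)$, where $C_j$ is its completion time. A policy is \emph{work-conserving} if it never idles while a job is pending.

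\paragraph{Objective}
Let $\ALG=\sum_jw_jC_j$ be the cost of a policy. As in \cite{chs}, let $\OPT=\sum_jw_jC_j^*$ be the offline optimum with unrestricted preemption. A policy is \emph{$\rho$-competitive} if $\E(\ALG)\le\rho\cdot\OPT$ for every input. Inputs do not depend on the random choices of the policy.

\paragraph{Example}
Let $A=\{\alpha\}$, release a light job at time $0$, and suppose that the policy runs it from time $c$. If nothing else arrives, the ratio is $1+c$. If a very heavy job arrives just after the first or the second piece starts, the ratio is close to
\[
\frac{1+c+\alpha}{1+c}\qquad\text{or}\qquad\frac{2+c}{1+c+\alpha},
\]
respectively. For $c=0$, these two ratios have product $2$, which explains the value $\sqrt2$. If $c$ is free, we can make all three ratios equal. Their common value $R=1+c$ then satisfies $R^3=R+1$.

\section{The Delayed WSRPT Rule: An Optimal Policy}\label{sec:rule}

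\begin{definition}
$R(A)$ is the least $R>1$ such that
\begin{equation}\label{eq:R}
d_m\le(R-1)(R+\alpha_{m-1})\qquad\text{for } m=1,\dots,k+1 .
\end{equation}
\end{definition}

An equivalent form of \eqref{eq:R} is $R+\alpha_m\le R(R+\alpha_{m-1})$. For $A=\{\alpha\}$, solving the two quadratics gives \eqref{eq:onepoint}.

\begin{theorem}\label{thm:lower}
In the two-class problem, every deterministic $\rho$-competitive policy satisfies
\[
\rho\ \ge\ \frac{\omega_0}{\omega_0+2\omega_1}\,R(A).
\]
If the policy is work-conserving, the same holds with $\max_m\frac{1+\alpha_m}{1+\alpha_{m-1}}$ in place of $R(A)$.
\end{theorem}
\begin{proof}
Release one job of weight $\omega_1$ at time $0$, and let $s_m$ be the time at which the policy starts piece $m$ if nothing else arrives. The job must complete by time $\rho$, so $s_m+1\le\rho+\alpha_{m-1}$.

Now add a job of weight $\omega_0$ at a time $t\in(s_m,s_m+d_m)$. The policy cannot open it before $s_m+d_m$, so $\ALG\ge\omega_0(s_m+d_m+1)$. Running the heavy job at $t$ and the light job after it gives $\OPT\le(\omega_0+2\omega_1)(t+1)$. Put $\rho'=\rho(\omega_0+2\omega_1)/\omega_0$ and let $t\downarrow s_m$. Then
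\[
\rho'\ \ge\ 1+\frac{d_m}{s_m+1}\ \ge\ 1+\frac{d_m}{\rho'+\alpha_{m-1}} .
\]
This holds for every $m$, so $\rho'\ge R(A)$. A work-conserving policy has $s_m=\alpha_{m-1}$, and the first inequality then gives the second statement.
\end{proof}

For $A=\{\alpha\}$ and $\omega_0/\omega_1\to\infty$, the work-conserving bound is $\max\{1+\alpha,2/(1+\alpha)\}$, which is exactly the guarantee in \cite{chs}. The comparison schedules in the proof are nonpreemptive, so the bounds also hold against an offline optimum that must respect $A$.

We now describe the policy. The \emph{index} of a pending job $j$ is $w_j/x_j$, where $x_j$ is its remaining work.

\begin{definition}[Delayed WSRPT]
Given a delay $\tau\ge0$, a \emph{decision point} is any time $t\ge\tau$ that is not in the interior of a running piece. Stay idle until time $\tau$. At every decision point with a pending job, start the next piece of a pending job of largest index. Break ties in favor of a job that is already opened.
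\end{definition}

\begin{theorem}\label{thm:upper}
Delayed WSRPT with $\tau=R(A)-1$ is $R(A)$-competitive in each of the following cases:
\begin{enumerate}[(i)]
\item $|A|\le1$ and the weights are arbitrary;
\item $A$ is arbitrary and there are two classes.
\end{enumerate}
\end{theorem}

We prove this in Section~\ref{sec:analysis}. Together with Theorem~\ref{thm:lower}, it shows that $R(A)$ is the optimal deterministic ratio in both cases, when the worst case is taken over the weights. It remains to place the points.

\begin{corollary}\label{cor:best}
The minimum of $R(A)$ over sets of $k$ points is $\psi_k$. It is attained only by $\alpha_m=\psi_k^{m+1}-\psi_k$, $m=1,\dots,k$.
\end{corollary}
\begin{proof}
Multiplying the inequalities $R+\alpha_m\le R(R+\alpha_{m-1})$ gives $R+1\le R^{k+2}$, so $R\ge\psi_k$. Equality holds exactly when each of them is tight, that is, when $R+\alpha_m=R^{m+1}$ for all $m$.
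\end{proof}

The first values are $\psi_0\approx1.6180$, $\psi_1\approx1.3247$, $\psi_2\approx1.2207$ and $\psi_3\approx1.1673$. The proof of Theorem~\ref{thm:lower} looks only at the pieces of one job. Thus a deterministic policy cannot beat $\psi_k$ even if it cuts each job into at most $k+1$ pieces of its own choosing, fixing the length of each piece when it starts.

\section{Analysis of the Delayed WSRPT Rule}\label{sec:analysis}

\subsection{Performance Analysis}\label{sec:perf}

We first write $\ALG$ and $\OPT$ in a common form. In this subsection, the set $A$, the weights and the delay $\tau$ are arbitrary. Let $P_i=\{j:S_j<S_i<C_j\}$ be the set of jobs left unfinished when $i$ is opened.

\begin{lemma}\label{lem:stack}
At time $S_i$, every $j\in P_i$ has index less than $w_i$, and no such job is processed again until $i$ completes. Moreover,
\[
\ALG=\sum_iQ_i,\qquad\text{where}\quad Q_i=w_i(S_i+1)+\sum_{j\in P_i}w_j .
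\]
\end{lemma}
\begin{proof}
The first claim follows from the tie-breaking rule. The index of a waiting job does not change, and that of $i$ can only grow, which gives the second. It follows that $[S_j,C_j)$ is filled exactly by $j$ and the jobs $i$ with $j\in P_i$. Hence $C_j=S_j+1+|\{i:j\in P_i\}|$. Multiply by $w_j$ and sum.
\end{proof}

In particular, the running job is always the most recently opened unfinished job.

For a \emph{level} $\theta>0$, a \emph{$\theta$-job} is a job of weight at least $\theta$. A \emph{$\theta$-period} is a connected component of the union of the intervals $[r_j,C_j)$ over all $\theta$-jobs. Each $\theta$-job belongs to one such period. Fix a job $i$ and a level $\theta\in(0,w_i]$, and define
\begin{itemize}
\item $a_\theta$, the start of the $\theta$-period of $i$;
\item $N_\theta$, the number of $\theta$-jobs of that period that are opened before $i$.
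\end{itemize}
We suppress the dependence on $i$. Periods grow as $\theta$ decreases. Therefore $a_\theta$ is nondecreasing in $\theta$, and we have the following fact.
\begin{quote}
$(\ast)$ If $j$ is opened before $i$ and is pending at some time in the $\theta$-period of $i$, then at every level $\theta'\le\min\{\theta,w_j\}$, job $j$ belongs to the same period as $i$ and is counted in $N_{\theta'}$.
\end{quote}

Next we measure the delay that the period inherits. The \emph{incumbent} at level $\theta$ is the most recently opened job $j$ with $S_j<a_\theta<C_j$, if there is one. It has $w_j<\theta$, since otherwise the period would start earlier. If there is an incumbent $j$, let $a_\theta+b$ be the first decision point at or after $a_\theta$, and let $x$ be the remaining work of $j$ at that time. We call the level \emph{close}, and $j$ its \emph{owner}, if $x>0$ and $\theta\le w_j/x$. Define
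\[
y_\theta=\begin{cases}
(\tau-a_\theta)^+&\text{if there is no incumbent,}\\
b+x&\text{if the level is close,}\\
b&\text{otherwise.}
\end{cases}
\]
Both $a_\theta$ and $y_\theta$ depend only on $\theta$ and the period. All of these quantities are step functions of $\theta$.

\begin{lemma}\label{lem:alg}
For every job $i$,
\begin{equation}\label{eq:Q}
Q_i=\int_0^{w_i}(a_\theta+y_\theta+N_\theta+1)\,d\theta ,
\end{equation}
and
\begin{equation}\label{eq:avg}
\int_0^{w_i}(a_\theta+y_\theta)\,d\theta\ \le\ w_iS_i .
\end{equation}
\end{lemma}
\begin{proof}
For $j\in P_i$, let $x_j$ be its remaining work at $S_i$. We have $w_j=\int_0^{w_j/x_j}x_j\,d\theta$, and $w_j/x_j<w_i$ by Lemma~\ref{lem:stack}. So for \eqref{eq:Q} it suffices to show that, at every level,
\begin{equation}\label{eq:level}
(S_i-a_\theta)+\sum_{j\in P_i:\ w_j/x_j\ge\theta}x_j\ =\ N_\theta+y_\theta .
\end{equation}
We split $S_i-a_\theta$ into idle time and work on individual jobs. The idle time is $(\tau-a_\theta)^+$, which is zero if there is an incumbent. Each $\theta$-job counted in $N_\theta$ contributes exactly $1$ to the left side: its work before $S_i$, plus $x_j$ if it is unfinished. No other $\theta$-job contributes.

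Now consider jobs lighter than $\theta$. Throughout the period, some pending job has index at least $\theta$, so no lighter job is opened. If there is no incumbent, lighter jobs therefore contribute nothing. If there is an incumbent $j$, every other job that was opened earlier and is unfinished has index less than $w_j<\theta$, and contributes nothing. The incumbent runs during $[a_\theta,a_\theta+b)$. If the level is not close, $j$ is then either complete or has index less than $\theta$, so it contributes $b$. If the level is close, its index is at least $\theta$ from then on. Each part of its remaining work $x$ is either done before $S_i$ or included in the sum, so it contributes $b+x$. This proves \eqref{eq:level}.

By $(\ast)$, $\int_0^{w_i}N_\theta\,d\theta\ge\sum_{j\in P_i}w_j$. With \eqref{eq:Q}, this gives \eqref{eq:avg}.
\end{proof}

We turn to the offline optimum. Order the $\theta$-jobs of the period of $i$ by their completion times in the optimal schedule, and let $\ell_\theta\ge1$ be the rank of $i$. As $i$ runs over the jobs of a period, $\ell_\theta$ and $N_\theta+1$ take the same set of values. Hence
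\begin{equation}\label{eq:ranks}
\sum_i\int_0^{w_i}(N_\theta+1-\ell_\theta)\,d\theta=0 .
\end{equation}

\begin{lemma}\label{lem:opt}
Let $G_\theta=C_i^*-\ell_\theta$. Then $G_\theta\ge a_\theta\ge0$, the values of $G_\theta$ for a fixed job $i$ differ by integers, and
\[
\OPT=\sum_i\int_0^{w_i}(G_\theta+N_\theta+1)\,d\theta .
\]
\end{lemma}
\begin{proof}
By time $C_i^*$, the optimal schedule has completed $\ell_\theta$ jobs released at or after $a_\theta$, so $G_\theta\ge a_\theta$. The second claim is immediate, and the third follows from \eqref{eq:ranks}.
\end{proof}

Replacing $G_\theta$ by $a_\theta$ would give a bound of the kind used in \cite{gqssw}. The extra information in Lemma~\ref{lem:opt} is that $G_\theta$ can equal $a_\theta$ at two levels only if the two periods start an integer apart.

\subsection{Competitive Analysis}

Let $R=R(A)$ and $c=\tau=R-1$, and put
\[
h_\theta=R(G_\theta+1)-(a_\theta+y_\theta+1).
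\]
By Lemmas~\ref{lem:stack}--\ref{lem:opt}, Theorem~\ref{thm:upper} follows if every job $i$ satisfies
\begin{equation}\label{eq:goal}
\int_0^{w_i}(h_\theta+cN_\theta)\,d\theta\ \ge\ 0 .
\end{equation}
We fix $i$ for the rest of the section. The choice of delay takes care of all levels that are not close.

\begin{lemma}\label{lem:safe}
At every level with an incumbent, $b\le c(a_\theta+1)$ and $b\le2c$. At every level that is not close, $h_\theta\ge0$.
\end{lemma}
\begin{proof}
Suppose that $b>0$ and that piece $m$ is in progress at $a_\theta$. That piece started no earlier than $c+\alpha_{m-1}$. By \eqref{eq:R},
\[
b\le d_m\le c(R+\alpha_{m-1})\le c(a_\theta+1).
\]
Also $Rd_m=d_m+cd_m\le c(R+\alpha_m)\le2cR$, so $b\le2c$. At a level that is not close, $y_\theta$ either equals $b$ or is at most $c$. In both cases $y_\theta\le c(a_\theta+1)$, and $G_\theta\ge a_\theta$ gives $h_\theta\ge0$.
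\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}(i)]
If $A=\emptyset$, no level is close and we are done. Let $A=\{\alpha\}$. The two inequalities in \eqref{eq:R} read
\begin{equation}\label{eq:two}
cR\ge\alpha\qquad\text{and}\qquad c+\alpha\ge1/R .
\end{equation}
At a close level, $x=1-\alpha$ and $y_\theta\le1$. Since $a_\theta\le G_\theta$, this gives
\begin{equation}\label{eq:close}
h_\theta\ge c(G_\theta+1)-1 .
\end{equation}
The levels owned by a job $j$ lie in $(w_j,w_j/(1-\alpha)]$, so their measure is at most $w_j\alpha/(1-\alpha)$. We show that each owner can pay for its own levels. There are two cases.

\begin{enumerate}[(a)]
\item \emph{Every level owned by $j$ has $G_\theta\ge1/R$.} By $(\ast)$, job $j$ contributes $cw_j$ to $\int cN_\theta\,d\theta$. By \eqref{eq:close}, it suffices to check that
\[
c\ \ge\ \frac{\alpha}{1-\alpha}\left(1-c-\frac cR\right).
\]
This rearranges to $cR+c\alpha\ge\alpha R$, which is $cR\ge\alpha$.

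\item \emph{Some level $\theta^*$ owned by $j$ has $G_{\theta^*}<1/R$.} Then $S_j<a_{\theta^*}\le G_{\theta^*}<1/R\le c+\alpha$. Only the first job opened in the whole schedule can start before $c+\alpha$, so this case applies to at most one owner.

The values $G_\theta$ are nonnegative and differ from $G_{\theta^*}<1$ by integers. Therefore $G_\theta\ge G_{\theta^*}>S_j$ at \emph{every} level. At a level $\theta\le w_j$, job $j$ belongs to the period of $i$, so $a_\theta\le S_j$. There is thus no incumbent, and $a_\theta+y_\theta=\max\{a_\theta,c\}\le S_j$. It follows that
\[
h_\theta\ge c(S_j+1)\ge cR\ge\alpha\qquad\text{for }\theta\le w_j .
\]
These levels are not close, and they contribute at least $\alpha w_j$. At the levels owned by $j$, \eqref{eq:close} gives $h_\theta\ge\alpha-1$, so those contribute at least $-\alpha w_j$.
\end{enumerate}
No contribution has been used twice, and all remaining terms are nonnegative by Lemma~\ref{lem:safe}. This proves \eqref{eq:goal}.
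\end{proof}

With many preemption points, $c$ is small and an owner can no longer pay through $N_\theta$. With two classes, integrality alone is enough.

\begin{proof}[Proof of Theorem~\ref{thm:upper}(ii)]
Levels $\theta\le\omega_1$ have no incumbent. By Lemma~\ref{lem:safe}, we may therefore assume that $w_i=\omega_0$ and that some level in $(\omega_1,\omega_0]$ is close. Write $a,G$ for the constant values of $a_\theta,G_\theta$ on $(\omega_1,\omega_0]$. Write $a',y',G',N'$ for the constant values on $(0,\omega_1]$. The close levels have a common owner $j$ of weight $\omega_1$, and common values $b$ and $x$. Their measure is at most $\omega_1(1-x)/x$, and $N'\ge1$ by $(\ast)$.

The machine is busy from time $a'+y'$ to time $a+b$, and it processes only jobs opened in this interval. At time $a+b$, all of them except $j$ are complete. Indeed, no heavy job is opened and unfinished at time $a$, and by Lemma~\ref{lem:stack} at most one light job is opened and unfinished at any time. Hence $a+b+x-(a'+y')$ is an integer. By Lemma~\ref{lem:opt}, the numbers
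\[
e=G-(a+b+x)\qquad\text{and}\qquad e'=G'-(a'+y')
\]
differ by an integer. Note that $e\ge-b-x$ and $e'\ge-y'\ge-c$.

At a close level, $h_\theta=e+c(G+1)\ge e+\max\{b,c\}$ by Lemma~\ref{lem:safe}. If this last quantity is nonnegative, we are done. Otherwise $e<-c\le e'$, so $e'\ge e+1$. Moreover $u=-(e+b)$ lies in $(0,x]$, and $h_\theta\ge-u$ at every close level. At the levels $\theta\le\omega_1$, using $b\le2c$,
\[
h_\theta+cN_\theta=e'+c(G'+1+N')\ \ge\ e+1+2c\ \ge\ 1-u .
\]
The integral in \eqref{eq:goal} is therefore at least
\[
\omega_1(1-u)-u\,\omega_1\frac{1-x}{x}=\omega_1\left(1-\frac ux\right)\ge0.\qedhere
\]
\end{proof}

\section{Extensions}\label{sec:ext}

\subsection{Randomized Policies}

The adversary in Theorem~\ref{thm:lower} knows when each piece starts, and randomization hides this. In this subsection, weights are arbitrary. We begin with a lower bound. Its proof considers the inputs on which the policy starts a given piece earliest.

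\begin{theorem}\label{thm:randlower}
With arbitrary weights, every randomized $\rho$-competitive policy satisfies
\[
2\rho(\rho-1)\,\alpha_m\ \ge\ \left((\alpha_m-\rho\alpha_{m-1})^+\right)^2\qquad\text{for }m=1,\dots,k+1 .
\]
For $A=\{\alpha\}$, this implies $\rho\ge(1+\sqrt{1+2\alpha})/2$ and $\rho>1.15$.
\end{theorem}
\begin{proof}
Fix $m$. For a nonempty input $I$, let $T(I)\ge\alpha_{m-1}$ be the first time at which the policy starts piece $m$ of any job. Put
\[
\mu=\inf_I\E(T(I))-\alpha_{m-1},\qquad\delta=\rho-1-\mu .
\]
The input with a single job at time $0$ shows that $\mu+1\le\rho$, so $\delta\ge0$.

Fix an input $I$ and a time $t\ge0$. Let $I'$ consist of the jobs of $I$ released before $t$, together with a new job of weight $W$ released at $t$. For the same random choices, $T(I')<t$ if and only if $T(I)<t$. The new job never completes before $T(I')+1-\alpha_{m-1}$. If $T(I')<t$, it has to wait for the piece started at $T(I')$, and it does not complete before $T(I')+d_m+1$, which is later by $\alpha_m$. Its expected completion time is thus at least $\mu+1+\alpha_m\Prob(T(I)<t)$.

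The optimum for $I'$ is at most $W(t+1)$ plus a term independent of $W$. Letting $W\to\infty$, we obtain
\[
\alpha_m\,\Prob(T(I)<t)\le\rho t+\delta\qquad\text{for all }I\text{ and }t .
\]
Consequently,
\[
\E(T(I))-\alpha_{m-1}\ \ge\ \int_{\alpha_{m-1}}^\infty\left(1-\frac{\rho t+\delta}{\alpha_m}\right)^+dt\ =\ \frac{\left((\alpha_m-\rho\alpha_{m-1}-\delta)^+\right)^2}{2\rho\alpha_m}.
\]
Take the infimum over $I$ and add $\delta$ to both sides. The left side becomes $\rho-1$. The right side becomes a function of $\delta\ge0$ with derivative at least $1-1/\rho\ge0$, so we may replace $\delta$ by $0$. This is the stated inequality.

For $A=\{\alpha\}$, we get $2\rho(\rho-1)\ge\alpha$ and $2\rho(\rho-1)\ge((1-\rho\alpha)^+)^2$. The first gives the bound in terms of $\alpha$. If $\rho\le1.15$, it also gives $\alpha\le0.345$. Then $(1-\rho\alpha)^2>0.36>2\rho(\rho-1)$, contradicting the second.
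\end{proof}

We now match this bound at $\alpha=1/2$. Draw $s$ uniformly from $[0,\sqrt2-1]$. For real $t$, let $\pi(t)$ be the least multiple of $1/2$ with $s+\pi(t)\ge t$. The \emph{shifted WSRPT rule} runs delayed WSRPT with $\tau=0$ on the \emph{rounded input}, whose release dates are $\pi(r_j)$, and executes every action $s$ time units later. This is an online policy because $s+\pi(r_j)\ge r_j$.

We apply Section~\ref{sec:perf} to the schedule of the rounded input. There, every event occurs at a multiple of $1/2$, and every nonnegative multiple of $1/2$ is a decision point. So $y_\theta=1/2$ at close levels and $y_\theta=0$ at all others. The levels owned by a job $j$ lie in $(w_j,2w_j]$. The next lemma bounds the loss that WSRPT incurs on such an input.

\begin{lemma}\label{lem:fifth}
Fix a job $i$ of the rounded input and a multiple $g$ of $1/2$. Let $G_\theta$ be any step function with values in $\{g,g+1,g+2,\dots\}$ and with $G_\theta\ge a_\theta$. Then
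\[
\int_0^{w_i}(a_\theta+y_\theta-G_\theta)\,d\theta\ \le\ \frac15\int_0^{w_i}(G_\theta-g+N_\theta)\,d\theta .
\]
\end{lemma}
\begin{proof}
Lowering $G_\theta$ only makes the inequality stronger, so let $G_\theta$ be the least permitted value. It is then nondecreasing in $\theta$. Let \emph{band $n$} be the interval of levels with $G_\theta=g+n$. Write band $0$ as $(0,v]$, with $v=0$ if it is empty.

Call a level \emph{bad} if it is close and $a_\theta=G_\theta$. The integrand on the left is $1/2$ at bad levels, and is nonpositive at all others. Let $\lambda_n$ be the measure of the bad levels in band $n$. These levels all have $a_\theta=g+n$, so if $\lambda_n>0$ they have a common owner $j_n$. The bad levels owned by any one job $j$ have total measure at most $w_j$.

We first show that band $0$ contributes at most $0$ to the left side. This is clear if $\lambda_0=0$. Otherwise let $j=j_0$, so that $S_j\le g-1/2$. The levels $\theta\le w_j$ lie in band $0$, and at these levels $i$ and $j$ share a period by $(\ast)$. By \eqref{eq:avg} applied to $j$, they contribute at most $w_j(S_j-g)\le-w_j/2$. The rest of band $0$ contributes at most $\lambda_0/2\le w_j/2$.

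It now suffices to prove that
\begin{equation}\label{eq:budget}
\int_0^{w_i}(G_\theta-g+N_\theta)\,d\theta\ \ge\ \frac52\sum_{n\ge1}\lambda_n .
\end{equation}
Through $G_\theta-g$, the bad levels contribute $\sum_{n\ge1}n\lambda_n$. By $(\ast)$, each distinct job among $j_1,j_2,\dots$ contributes its weight through $N_\theta$, for a total of at least $\sum_{n\ge1}\lambda_n$. So far we have at least $2\lambda_1+3\sum_{n\ge2}\lambda_n$. If $\lambda_1=0$, we are done. Otherwise let $j=j_1$. Since $\lambda_1\le w_j$, it is enough to find a further $w_j/2$.

The levels in $(v,w_j]$ lie in band $1$ and are not bad. They contribute a further $(w_j-v)^+$, which suffices if $v=0$. Suppose that $v>0$. Then $a_v\le g$ and $S_i\ge g+1$, so a $v$-job is pending throughout $[g,g+1)$. Job $j$ is only half done at time $g+1$. Hence another job $j'$ starts a piece in $[g,g+1)$, and it does so with index at least $v$. Thus $w_{j'}\ge v/2$, and by $(\ast)$ job $j'$ contributes at least $v/2$ through $N_\theta$.

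This contribution has not been counted yet. Suppose on the contrary that $j'=j_n$ for some $n\ge2$. Then $j'$ is opened and unfinished at time $g+1$, when $j$ is the incumbent. So $j'\in P_j$, and $2w_{j'}<w_j$ by Lemma~\ref{lem:stack}. But a bad level $\theta$ of band $n$ satisfies $w_j<\theta\le2w_{j'}$, a contradiction. Finally, $(w_j-v)^++v/2\ge w_j/2$, which proves \eqref{eq:budget}.
\end{proof}

\begin{theorem}\label{thm:rand}
For $A=\{1/2\}$ and arbitrary weights, the shifted WSRPT rule is $(1+\sqrt2)/2$-competitive, and no randomized policy has a smaller ratio.
\end{theorem}
\begin{proof}
The lower bound is Theorem~\ref{thm:randlower}. For the upper bound, let $R=(1+\sqrt2)/2$ and $c=R-1$. Then $c>1/5$, and $s$ is uniform on $[0,2c]$, where $2c=1/(2R)<1/2$.

Let $C_i^*$ be the optimal completion times for the \emph{original} input. Write $C_i^*=n_i+u_i$, with $n_i\ge1$ an integer and $u_i\in[0,1)$. Fix $s$, form the periods of the rounded input, and define the ranks $\ell_\theta$ from the times $C_j^*$. Identity \eqref{eq:ranks} still holds.

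Let $r$ be the smallest original release date among the $\theta$-jobs in the period of $i$, so that $a_\theta=\pi(r)$. As in Lemma~\ref{lem:opt}, $C_i^*-\ell_\theta\ge r\ge0$, and in particular $\ell_\theta\le n_i$. The map $\pi$ is nondecreasing and satisfies $\pi(t+1)=\pi(t)+1$. Therefore
\[
G_\theta=\pi(C_i^*-\ell_\theta)=\pi(u_i)+n_i-\ell_\theta
\]
meets the hypotheses of Lemma~\ref{lem:fifth} with $g=\pi(u_i)$. That lemma and \eqref{eq:Q} give
\[
Q_i\le\int_0^{w_i}\left(\pi(u_i)+n_i+\frac{n_i-1}{5}+\frac65\,(N_\theta+1-\ell_\theta)\right)d\theta .
\]
Sum over $i$, apply \eqref{eq:ranks}, and add the shift $s$ to every completion time:
\[
\ALG\le\sum_iw_i\left(s+\pi(u_i)+n_i+\frac{n_i-1}{5}\right).
\]

For $u\in[0,1)$, we have $\pi(u)=\frac12\mathbf 1\{s<u\}+\frac12\mathbf 1\{s<u-\frac12\}$. The density of $s$ is $2R$. So $\E(\pi(u))\le Ru$ if $u\le1/2$, and $\E(\pi(u))\le\frac12+R(u-\frac12)\le Ru$ otherwise. Since $\E(s)=c$,
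\[
\E(\ALG)\le\sum_iw_i\bigl(c+Ru_i+n_i+c(n_i-1)\bigr)=R\cdot\OPT.\qedhere
\]
\end{proof}

\subsection{A Third Priority Class}

Cho, Henderson and Shmoys prove that WSRPT with unrestricted preemption is optimal for two classes, and they observe that this fails for three \cite[Theorem~6 and the remark after it]{chs}. The failure is shared by every deterministic online policy, and it limits how far Theorem~\ref{thm:upper} can be generalized. The adversary below waits to see which of two jobs the policy favors, in the manner of \cite{es}.

\begin{proposition}\label{prop:three}
With unit jobs of weights $1$, $2$ and $4$, no deterministic policy has a competitive ratio below $17/16$, even if it may preempt at any time.
\end{proposition}
\begin{proof}
Release job $1$ with weight $1$ at time $0$, and job $2$ with weight $2$ at time $1/2$. Let $p\le1/2$ be the work done on job $2$ by time $1$. At least $p$ units of job $1$ then remain. Job $3$ will have weight $4$.

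If $p\ge1/4$, release job $3$ at time $1$. The order $1,3,2$ gives $\OPT\le15$. To bound $\ALG$ from below, we may assume that exactly $p$ units of job $1$ remain. Job $3$ has the largest index at time $1$, so by Smith's rule \cite{smith} a best continuation runs it first. The two possible orders of the other jobs give $\ALG\ge\min\{16+p,\,17-2p\}\ge16$. The ratio is at least $16/15$.

If $p<1/4$, release job $3$ at time $3/2$. Running jobs $2$ and $3$ on arrival, and job $1$ in the remaining time, gives $\OPT\le3+10+3=16$. For the policy, the last job completes no earlier than time $3$.
\begin{itemize}
\item If job $3$ is last, jobs $1$ and $2$ cost at least $5$ in either order, so $\ALG\ge17$.
\item If job $2$ is last, then $\ALG\ge1+6+10=17$.
\item If job $1$ is last, the later of jobs $2$ and $3$ completes no earlier than $3-p$. Then $\ALG\ge3+\min\{3+4(3-p),\,10+2(3-p)\}\ge17$.\qedhere
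\end{itemize}
\end{proof}

Since $(17/16)^{12}>33/16$, we have $\psi_k<17/16$ for all $k\ge10$. The restriction in Theorem~\ref{thm:upper} to either few points or two classes therefore cannot simply be dropped.

\section{Discussion and Future Directions}\label{sec:disc}

We asked what limited preemption costs when urgency is known on arrival. With one well-placed $\alpha$-point and arbitrary weights, the optimal deterministic ratio is the plastic number. WSRPT attains it after a single wait of about one third of a job. The answer is the same for two priority classes as for any number of them. Placing the point halfway and randomizing lowers the ratio to exactly $(1+\sqrt2)/2$.

Several questions remain. For arbitrary weights, the optimal deterministic ratio with $k$ points equals $\psi_k$ when $k\le1$ and exceeds it when $k\ge10$. We do not know where the change occurs. For randomized policies with one point, we have the exact ratio only at $\alpha=1/2$. Its infimum over $\alpha$ lies between $1.15$ and $(1+\sqrt2)/2$. For a fixed pair of weights, Theorems~\ref{thm:lower} and~\ref{thm:upper} determine the optimal deterministic ratio only up to a factor $1+2\omega_1/\omega_0$. Finally, all of our upper bounds assume that weights are reported correctly, and we have not analyzed the effect of prediction error on the delayed rule.

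\end{document}
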